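# One-Round Distributed Inference for Quantile Regression Processes: Minimax Rates and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $N$ is stored on $S$ machines, and each machine may send one message of $B$ bits. We determine, up to logarithmic factors and for every $1\le S\le N$, the minimax rate for estimating a linear quantile regression process from these messages. We also determine the message length needed to reproduce the full-sample estimator to first order. This length is not monotone in $S$. For quantile functions of smoothness $\eta$, it falls to a power of $\log N$, rises polynomially once $S$ exceeds $N^{1-1/\eta}$, and then falls again. Beyond that threshold the rate depends on the dimension of the covariate as a nonparametric rate would, even in a linear model with independent, identically distributed errors. A second round of communication removes the effect. The upper bound is attained by a multiscale sketch of the quantile score. The lower bound combines a family of ridge perturbations with a $\chi^2$ contraction inequality that does not require sub-Gaussian scores.

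## 1. Introduction

Large data sets are often held in pieces on many machines, and moving the data can cost more than analysing them. The simplest remedy is to let each machine send a single summary to a master. For inference, one wants the resulting estimator to have the same limit distribution as the estimator computed from all the data.

We study this problem for the linear quantile model $Q(x;\tau)=Z(x)^\top\beta(\tau)$, where $Z(x)\in\mathbb R^m$ is a known transformation of the covariate and $m$ is fixed. The target is the whole curve $\beta(\tau)$, $\tau\in\mathcal T=[\tau_L,\tau_U]\subset(0,1)$. There are $N=nS$ i.i.d. observations, $n$ on each of $S$ machines. The benchmark is the oracle estimator
$$\hat\beta_{or}(\tau)\in\arg\min_b\sum_{i=1}^N\rho_\tau\{Y_i-Z(X_i)^\top b\},\qquad \rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\}).$$

Volgushev, Chao and Cheng (2019) average the local fits at $K$ quantile levels and project the averages onto splines. If $\beta$ has Hölder smoothness $\eta$, their estimator has the oracle's limit when $S=o(N^{1/2}/\log N)$ and $K\gg N^{1/(2\eta)}$. They show that both conditions are essentially necessary for their algorithm. Their aim was to find the minimal cost of oracle inference, so it is natural to ask which limitations remain when the algorithm is arbitrary.

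We answer this question. Suppose the covariate ranges over $[0,1]^d$, $\eta\ge2$, and each machine sends $B$ bits, where $B$ exceeds a fixed power of $\log N$. Up to logarithmic factors, the minimax error in supremum norm is
$$N^{-1/2}+(SB)^{-\eta}+\varepsilon(B),\qquad 
\varepsilon(B):=\min\Big\{\big(n^{d/2}NB\big)^{-\frac{\eta}{2\eta+d}},\ \Big(\frac{n^{d/(2d+2)}}{NB}\Big)^{1/2}\Big\}.\tag{1.1}$$
The number of bits per machine that is necessary and sufficient for oracle inference is, again up to logarithmic factors,
$$B^*:=\max\Big\{1,\ \frac{N^{1/(2\eta)}}{S},\ \min\Big\{\Big(\frac{N^{1/\eta}}{n}\Big)^{d/2},\ n^{\frac d{2d+2}}\Big\}\Big\}.\tag{1.2}$$
With $S^\dagger:=N^{1-(d+1)/(\eta(d+2))}$, there are four regimes.

| Number of machines | $B^*$ | As $S$ grows |
|---|---|---|
| $1\le S\le N^{1/(2\eta)}$ | $N^{1/(2\eta)}/S$ | decreases |
| $N^{1/(2\eta)}\le S\le N^{1-1/\eta}$ | $1$ | is constant |
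| $N^{1-1/\eta}\le S\le S^\dagger$ | $(N^{1/\eta}/n)^{d/2}$ | increases |
| $S^\dagger\le S\le N$ | $n^{d/(2d+2)}$ | decreases |

Since $B^*\le N^{1/(2\eta)}$, the budget already used by averaging suffices, up to logarithms, for any number of machines. Nevertheless, the threshold $N^{1/2}$ has a meaning beyond averaging. For $\eta=2$, it is where messages of polylogarithmic length stop being sufficient for any one-round procedure.

The last two regimes are the main finding, and they have a geometric cause. A feature of $\beta(\cdot)$ of width $h=N^{-1/(2\eta)}$ can have height $N^{-1/2}$, so it cannot be ignored. In the sample space it occupies a slab of thickness $h$ around a regression surface. A single machine knows the slope of that surface only to within $n^{-1/2}$. When $h\ll n^{-1/2}$, its message must serve about $(n^{1/2}h)^{-d}$ nearly orthogonal tilts of the slab. The master learns which tilt is correct only after the messages have been sent.

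**Earlier work.** Chen, Liu and Zhang (2019) and Tan, Battey and Zhou (2022) relax the restriction on $S$ by using several rounds. Recent methods include those of Chang et al. (2026) and Li and Wang (2026). These papers concern a prescribed quantile level. We know of no earlier lower bound for the process that applies to all one-round procedures.

The closest result is due to Salehkaleybar, Sharifnassab and Golestani (2021). For convex losses on $\mathbb R^m$ with Lipschitz gradients, they obtain the one-round rate $N^{-1/2}+n^{-1/2}(SB)^{-1/m}$, up to logarithms. We take two ideas from them: a machine must describe an $n^{-1/2}$-neighbourhood of its own fit, and it can do so with randomly assigned multiresolution increments. Their lower bound rests on an unrestricted multivariate gradient field. In ours, the only infinite-dimensional unknown is a univariate error density. Our upper bound must handle a discontinuous score along a whole curve.

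Our information bound follows the geometric method of Barnes, Han and Özgür (2020); see also Shamir (2014) and Acharya, Canonne and Tyagi (2020). The bound of Barnes, Han and Özgür is linear in $B$ for sub-Gaussian scores, a property that our scores lack at the relevant scale. Yuan, Guo and Huang (2025) treat sparse samples using perturbations with disjoint supports, whereas our perturbations overlap heavily. Huang and Yi (2014) study distributed summaries of worst-case data. Dagan and Feldman (2020) prove that interaction is necessary in other learning problems.

Section 2 describes the procedure and Section 3 states the main results. Section 4 treats a second round and confidence bands. All proofs are in the appendices.

**Notation.** Put $L=\log N$ and $p=\lceil\eta\rceil-1$. The class $\Lambda^\eta_{c_0}(I)$ contains the functions on $I$ whose derivatives of orders $0,\dots,p$ are bounded by $c_0$ and whose $p$th derivative is $(\eta-p)$-Hölder with constant $c_0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|g\|_{\mathcal T}=\sup_{\tau\in\mathcal T}\|g(\tau)\|$. The law of one observation is $P$. The empirical measures of machine $s$ and of the full sample are $\mathbb P_s$ and $\mathbb P_N$. Constants $c,C>0$ may change from line to line and never depend on $N,S,B$ or $P$.

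## 2. A multiscale procedure for computing the quantile process

A *one-round protocol with $B$ bits* has three parts:

- a random seed, independent of the data and known to all parties;
- for each machine, a message with at most $2^B$ possible values, computed from the seed and that machine's data;
- an estimator, computed by the master from the seed and the messages.

Write $Z=Z(X)$, $U=Z/\|Z\|$ and $Y^\circ=Y/\|Z\|$. Under the assumptions of Section 3, conditional quantiles are strictly increasing, so $Z\ne0$. Define
$$g_b=Z\,\mathbf 1\{Y^\circ\le U^\top b\},\qquad G(b)=Pg_b,\qquad G_N(b)=\mathbb P_Ng_b .$$
The oracle nearly solves $G_N(b)=\tau\mathbb P_NZ$. The function $G_N$ does not involve $\tau$ and is an exact average over machines. We transmit an approximation to it near the curve $\beta(\mathcal T)$.

The procedure uses the smoothness $\eta$, a bound $c_0$ on the coordinates of $\beta$, and a number $d\ge0$ satisfying the following condition.

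**(D)** For every $\delta\in(0,1]$, the set $\mathcal U=\{Z(x)/\|Z(x)\|:x\in\mathcal X\}$ contains a $\delta$-net with at most $C\delta^{-d}$ points.

Here $\mathcal X$ is the covariate space. Condition (D) always holds with $d=m-1$. It holds with $d=0$ if $\mathcal X$ is finite.

### 2.1. Decomposition of the score

Fix a parameter $B$ and set
$$V(t)=(n^{1/2}t)^{-d},\qquad h_B=(n^{d/2}NB)^{-1/(2\eta+d)},\qquad h_*=n^{-(d+2)/(2d+2)} .$$
These quantities satisfy
$$V(h_B)=NBh_B^{2\eta},\qquad V(h_*)=nh_*\ge1,\qquad \varepsilon(B)^2=\frac{V(h_B\vee h_*)}{NB}.\tag{2.1}$$
Let $h_j=2^{-j}$ and $h^+=\max\{h_B,h_*,(SB)^{-1}\}$. Define $j_0$ and $J$ by $h_{j_0}\le n^{-1/2}<2h_{j_0}$ and $h_J\le h^+<2h_J$, and write $h=h_J$. We call $h^+>h_*$ the *smooth case* and $h^+=h_*$ the *sparse case*.

Let $\mathcal B=[-\lceil c_0\rceil-1,\lceil c_0\rceil+1]^m$ and $\Gamma=\mathcal B\cap N^{-1}\mathbb Z^m$. For $b\in\Gamma$, the *anchor* $v_j(b)$ is obtained by rounding each coordinate of $b$ down to a multiple of $h_{j\wedge j_0}$.

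For $j_0<j\le J$, put $\delta_j=h_j/h_{j_0}$ and take a $\delta_j$-net as in (D). Given $u\in\mathcal U$, let $u_J$ be the point of the $J$th net nearest to $u$. Recursively, let $u_j$ be the point of the $j$th net nearest to $u_{j+1}$. Then $\|u-u_j\|\le2\delta_j$. The *cells* of level $j$ are the fibres of $u\mapsto u_j$. For $j\le j_0$, the only cell is $\mathcal U$.

Set $l_j=0$ for $j\le j_0$, and $l_j=\lfloor u_j^\top(b-v_j(b))/h_j\rfloor$ otherwise. Then $q_j(u,b):=u^\top v_j(b)+h_jl_j$ satisfies
$$|q_j(u,b)-u^\top b|\le(2\sqrt m+1)h_j.\tag{2.2}$$
With $q_j=q_j(U,b)$ and $q_{-1}=-\infty$, define
$$\Delta_{j,b}=Z\big(\mathbf 1\{Y^\circ\le q_j\}-\mathbf 1\{Y^\circ\le q_{j-1}\}\big),\qquad 0\le j\le J .$$
On a cell $A$ of level $j$, both $l_j$ and $l_{j-1}$ are constant. Hence $\Delta_e:=\Delta_{j,b}\mathbf 1\{U\in A\}$ depends only on the *label*
$$e=e(j,b,A):=(j,v_j(b),A,l_j,l_{j-1}).$$

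One last term accounts for scales below $h$. Let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $0,\dots,p$, and put
$$\Delta_{J+1,b}=\begin{cases}\displaystyle Z\sum_{k=0}^p\ell_k\Big(\frac{U^\top b-q_J}{h}\Big)\mathbf 1\{q_J<Y^\circ\le q_J+kh\}&\text{in the smooth case},\\[2mm] g_b-Z\,\mathbf 1\{Y^\circ\le q_J\}&\text{in the sparse case}.\end{cases}$$

### 2.2. The algorithm

Suppose first that $n>BL^4$. Put $r=Ln^{-1/2}$ and $V_j=1\vee V(h_j)$.

1. The seed assigns to each label $e$ of level $j$, independently, a uniformly random set $\mathcal S_e$ of $S_j=\min\{S,\lceil SBL^4h_j/V_j\rceil\}$ machines. Let $\mathbb P_e$ be the average of $\mathbb P_s$ over $s\in\mathcal S_e$.

2. Machine $s$ computes its own quantile regression process $\hat\beta^s$ and sends $\mathbb P_sZ$. For each label $e$ of level $j$, it reports $(e,\mathbb P_s\Delta_e)$ if $s\in\mathcal S_e$ and the anchor of $e$ lies within $2r+\sqrt m\,h_{j\wedge j_0}$ of $\hat\beta^s(\mathcal T)$.

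3. In the smooth case, each report of level $J$ also contains the local averages of $ZU^\nu\mathbf 1\{U\in A,\ q_J<Y^\circ\le q_J+kh\}$ for all $k\le p$ and all monomials $U^\nu$ of degree at most $p$. These averages determine
$$T_{J+1}(b):=\sum_A\mathbb P_{e(J,b,A)}\big[\Delta_{J+1,b}\mathbf 1\{U\in A\}\big].$$
In the sparse case, each machine instead sends its first $n_0=\lceil BL^4\rceil$ observations. Then $T_{J+1}(b)$ is the average of $\Delta_{J+1,b}$ over these $Sn_0$ observations.

4. For $b\in\Gamma$, define
$$T_j(b)=\sum_A\mathbb P_{e(j,b,A)}\Delta_{e(j,b,A)}\quad(j\le J),\qquad \hat G(b)=\sum_{j=0}^{J+1}T_j(b).$$
Call $b$ *available* if every report needed for $\hat G(b)$ has arrived. The master outputs
$$\tilde\beta(\tau)\in\arg\min_{b\text{ available}}\|\hat G(b)-\tau\mathbb P_NZ\|.\tag{2.3}$$

If $n\le BL^4$, the machines send all their observations. The master then uses (2.3) with $\hat G=G_N$, and every $b\in\Gamma$ is available.

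All transmitted numbers are rounded to multiples of $N^{-C_1}$, for a large constant $C_1$. An observation is sent as $(Z,U,Y^\circ)$ together with its cell, with $Y^\circ$ truncated to a fixed interval that has all thresholds in its interior. A machine whose message would exceed the bound in Theorem 3.1 sends nothing. The master outputs zero if it cannot evaluate (2.3).

## 3. Theoretical analysis

Fix $\eta\ge2$ and a compact interval $\mathcal T^+\subset(0,1)$ with $\mathcal T$ in its interior. Let $\mathcal P$ be the class of laws that satisfy the following conditions for all $x\in\mathcal X$, with given constants.

- **(A1)** $\|Z(x)\|\le\xi$, and the eigenvalues of $E[ZZ^\top]$ lie in $[1/M,M]$.
- **(A2)** The conditional distribution function $F(y|x)$ is twice differentiable in $y$, with $f(y|x)\le\bar f$ and $|f'(y|x)|\le\overline{f'}$.
- **(A3)** $f(Q(x;\tau)|x)\ge f_{\min}>0$ for $\tau\in\mathcal T^+$.
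- **(A4)** $Q(x;\tau)=Z(x)^\top\beta(\tau)$ for $\tau\in\mathcal T^+$, and each coordinate of $\beta$ lies in $\Lambda^\eta_{c_0}(\mathcal T^+)$.

These are the fixed-dimensional conditions of Volgushev, Chao and Cheng (2019), imposed on a slightly larger interval to avoid boundary corrections. In a linear model, (A1)–(A3) already bound $\beta'$ and $\beta''$, so $\eta=2$ is the basic case.

### 3.1. Minimax rates

**Theorem 3.1.** *Assume (D). For every $1\le S\le N$ and $B\ge L^2$, the procedure of Section 2 uses at most $CBL^{m+5}$ bits per machine. For every $P\in\mathcal P$, with probability at least $1-C/N$,*
$$\|\tilde\beta-\hat\beta_{or}\|_{\mathcal T}\le C\big\{\varepsilon(B)+(SB)^{-\eta}+(NL)^{-1/2}\big\}.$$
*Moreover, $\|\hat\beta_{or}-\beta\|_{\mathcal T}=O_P(N^{-1/2})$ uniformly over $\mathcal P$.*

For the converse, the covariate must fill $d$ dimensions.

**(Z)** $\mathcal X=[0,1]^d$ for an integer $d\ge1$. The map $Z$ is Lipschitz, its coordinates are linearly independent, and the first $d+1$ coordinates are $1,x_1,\dots,x_d$.

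Condition (Z) implies (D) with the same $d$. After a change of basis, it covers linear and polynomial regression, and additive or tensor product splines of positive degree with fixed knots.

**Theorem 3.2.** *Assume (Z). Suppose that $\xi,M,\bar f,\overline{f'},c_0$ and $1/f_{\min}$ exceed thresholds depending only on $Z,\eta,\mathcal T,\mathcal T^+$. For every $1\le S\le N$, every $B\ge1$ and every one-round protocol with $B$ bits, its output $\check\beta$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(\|\check\beta-\beta\|_{\mathcal T}\ge c\Big\{N^{-1/2}+(SB)^{-\eta}+\frac{\varepsilon(B)}{\sqrt{\log 2n}}\Big\}\Big)\ge\frac38 .$$
*This remains true if $X$ is known to be uniform and $Y-\theta^\top X$ is known to be independent of $X$ for some $\theta\in\mathbb R^d$.*

Together, the two theorems establish (1.1) for all $B\ge CL^{m+7}$. The exponent depends on the dimension $d$ of the covariate, while the number $m$ of regressors enters only the constants and logarithms. For a finite covariate space, $\varepsilon(B)\le N^{-1/2}$ and the effect disappears.

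The laws compared in the proof of Theorem 3.2 differ only in their intercept functions. The same lower bound therefore holds for estimating $Q(x_0;\cdot)$ at any fixed $x_0$.

### 3.2. Oracle rules

A sequence of protocols satisfies the *oracle rule* if, for every $t>0$,
$$\sup_{P\in\mathcal P}P\big(N^{1/2}\|\check\beta-\hat\beta_{or}\|_{\mathcal T}>t\big)\to0 .$$
The estimator then has the oracle's weak limit in $\ell^\infty(\mathcal T)^m$. So do its Hadamard differentiable functionals, including the induced conditional distribution function.

**Corollary 3.3.** *Let $S=S_N$ be any sequence with $1\le S\le N$, and define $B^*$ by (1.2).*

1. *Under (D), the procedure with $B=B^*L^2$ satisfies the oracle rule and uses at most $CB^*L^{m+7}$ bits per machine.*
2. *Under the conditions of Theorem 3.2, suppose that $1\le B=o(B^*L^{-1-d/(2\eta)})$. Then no one-round protocol with $B$ bits is uniformly $N^{1/2}$-consistent in $\|\cdot\|_{\mathcal T}$. In particular, none satisfies the oracle rule.*

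For example, take $\eta=2$ and one covariate. Polylogarithmic messages suffice at $S=N^{1/2}$. At $S=N^{2/3}$, messages of $N^{1/12+o(1)}$ bits are necessary and sufficient.

**Remark 3.4.** The lower bounds are minimax statements, so the unfavourable law may depend on $N$ and on the protocol. We have not optimised the logarithmic factors or the computing time of the grid search in (2.3). Models with growing $m$ are not covered.

## 4. Further aspects of inference

### 4.1. A second round of communication

Suppose that the master may reply once to each machine and then receive a second message. The last two regimes in the table then disappear.

**Theorem 4.1.** *For every sequence $1\le S\le N$, some protocol with at most two rounds satisfies the oracle rule and exchanges at most*
$$C\big(1+N^{1/(2\eta)}/S\big)L^{2m+6}$$
*bits with each machine, counting both directions. Under the conditions of Theorem 3.2, the oracle rule fails for any number of rounds if the master receives $o(N^{1/(2\eta)})$ bits in total.*

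Thus a second round gives a polynomial saving whenever $S=N^\gamma$ with $1-1/\eta<\gamma<1$.

### 4.2. Simultaneous confidence bands

The master holds an approximation to the score, so it can form confidence bands without estimating a density. The underlying pivot is classical; see Chernozhukov, Hansen and Jansson (2009).

Let each machine also send $\mathbb P_sZZ^\top$, and put $\hat\Sigma=\mathbb P_NZZ^\top$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb B\|_{\mathcal T}$, where $\mathbb B$ is a standard $m$-dimensional Brownian bridge. Write $[b]$ for a point of $\Gamma$ nearest to $b$, and define
$$\mathcal C(\tau)=\big\{b\in\mathcal B:\ [b]\text{ is available and }N^{1/2}\|\hat\Sigma^{-1/2}(\hat G([b])-\tau\mathbb P_NZ)\|\le c_\alpha\big\}.$$

**Corollary 4.2.** *Assume (D) and take $B=B^*L^2$. For any sequence $S$, uniformly over $\mathcal P$,*
$$P\big(\beta(\tau)\in\mathcal C(\tau)\text{ for all }\tau\in\mathcal T\big)\to1-\alpha,\qquad \sup_{\tau\in\mathcal T}\operatorname{diam}\mathcal C(\tau)=O_P(N^{-1/2}).$$

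## Appendix A. Proof of Theorem 3.1

We may assume that $N$ is large.

### A.1. Preliminary bounds

**Lemma A.1.** *There are constants $r_0\in(0,1/2]$ and $\lambda>0$ such that the following hold for all $\tau\in\mathcal T$.*

1. *$F(\cdot|x)$ belongs to $\Lambda^\eta_C$ on $\{y:|y-Q(x;\tau)|\le2\xi r_0\}$.*
2. *$\|G(b)-G(b')\|\ge\lambda\|b-b'\|$ whenever $b,b'$ lie within $r_0$ of $\beta(\tau)$.*
3. *For all $b\in\mathbb R^m$, with $t=\|b-\beta(\tau)\|$, we have $(b-\beta(\tau))^\top\{G(b)-\tau PZ\}\ge\lambda t\min(t,r_0)$.*

*Proof.* Since $f\le\bar f$, we can choose $r_0$ so that $F(y|x)\in\mathcal T^+$ on the interval in part 1. On that interval $f\ge f_{\min}$, and $F(\cdot|x)$ is the inverse of $t\mapsto Z(x)^\top\beta(t)$. This map belongs to $\Lambda_C^\eta$ and has derivative at least $1/\bar f$. The derivatives of its inverse are polynomials in its derivatives and in the reciprocal of its first derivative, all composed with the Lipschitz inverse. This proves part 1.

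The Jacobian $\nabla G(b)=E[ZZ^\top f(Z^\top b|X)]$ is bounded and positive semidefinite everywhere. It is at least $(f_{\min}/M)I$ within $r_0$ of $\beta(\tau)$. Also $G(\beta(\tau))=\tau PZ$. Integration along segments gives parts 2 and 3. ∎

**Lemma A.2.** *Let $\mathbb P$ be the empirical measure of $n'\le N$ observations. With probability at least $1-N^{-2}$, for all $b,b'\in\mathcal B$,*
$$\|(\mathbb P-P)g_b\|+\|(\mathbb P-P)Z\|\le C(L/n')^{1/2},\tag{A.1}$$
$$\|(\mathbb P-P)(g_b-g_{b'})\|\le C\{(L\|b-b'\|/n')^{1/2}+L/n'\},\qquad \mathbb P\{Y=Z^\top b\}\le CL/n'.\tag{A.2}$$
*If $n'\ge L^2$, then on this event every regression quantile of the sample at any level $\tau\in\mathcal T$ lies within $C(L/n')^{1/2}$ of $\beta(\tau)$.*

*Proof.* We have $P\|g_b-g_{b'}\|^2\le C\|b-b'\|$. For $b,b'\in\Gamma$, the deviation bounds follow from Bernstein's inequality and a union bound. For general $b$, the function $g_b-g_{[b]}$ vanishes outside
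$$\{|Y-Z^\top[b]|\le\xi\sqrt m/N\},$$
and this set contains $\{Y=Z^\top b\}$. These $O(N^m)$ sets have $P$-measure $O(1/N)$. By Bernstein's inequality they all have $\mathbb P$-measure $O(L/n')$ with the required probability. This proves (A.1) and (A.2).

The vector $\mathbb P(g_b-\tau Z)$ is a subgradient of the empirical check loss at $b$. By (A.1) and Lemma A.1(3), it has positive inner product with $b-\beta(\tau)$ on the sphere of radius $C'(L/n')^{1/2}$ about $\beta(\tau)$, if $C'$ is large. Convexity places every minimiser inside this sphere or on it. ∎

The coordinates of the functions $g_b$ form a bounded VC class. Hence $E\sup_b\|(\mathbb P_N-P)g_b\|\le CN^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The same convexity argument gives the last assertion of Theorem 3.1.

### A.2. Analysis of the algorithm

We work on the event of Lemma A.2 for the full sample and all $S$ sub-samples. Put
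$$R_N=\varepsilon(B)+(SB)^{-\eta}+(NL)^{-1/2},$$
and note that $L/N\le R_N\le CL^{-2}$. In Steps 1 and 2 we assume $n>BL^4$. Otherwise their conclusions hold trivially, with messages of $CnL$ bits.

**Step 1: availability and message length.** By Lemma A.2, $\|\hat\beta^s-\beta\|_{\mathcal T}\le r$ for all $s$. Thus every $b\in\Gamma$ within $r$ of $\beta(\mathcal T)$ is available, provided no message is too long.

Fix a level $j$ and put $i=j\wedge j_0$. Every reported anchor lies within $3r+\sqrt m\,h_i$ of $\beta(\mathcal T)$, which is a deterministic curve of bounded length. The number of such anchors is at most
$$Ch_i^{-1}(1+r/h_i)^{m-1}\le CL^{m-1}/h_i .$$
For $j\le j_0$, an anchor determines its label. For $j>j_0$, there are at most $C\delta_j^{-d}$ cells and $C/\delta_j$ values of $l_j$, and (2.2) gives $|l_j-2l_{j-1}|\le C$. In both cases, all reported labels belong to a deterministic list of size at most $CL^{m-1}V_j/h_j$.

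We claim that $V_j/h_j\le CSB$, and it suffices to check $j=J$. First, $1/h\le2SB$. Next, if $V(h)>1$, then $h<n^{-1/2}$. Since $h\ge h_B/2$, (2.1) gives
$$V(h)/h\le CSB\,nh^{2\eta-1}\le CSB .$$

A given machine belongs to each $\mathcal S_e$ independently, with probability at most $BL^4h_j/V_j+1/S$. The number of listed labels assigned to it is therefore binomial with mean at most $CBL^{m+3}$. By Chernoff's bound, with probability at least $1-1/N$, this number is at most $CBL^{m+3}$ for all machines and levels. There are $O(L)$ levels, and each report or observation takes $O(L)$ bits. Every message therefore has at most $CBL^{m+5}$ bits.

**Step 2: accuracy of $\hat G$.** The quantity $\hat G(b)$ is defined for all $b\in\Gamma$, whether or not the master can compute it. Its definition does not involve the local fits, so we may condition on the sets $\mathcal S_e$ and use independence of the observations.

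For $j\le J$, (2.2) and the bounded conditional density of $Y^\circ$ give $\|\Delta_{j,b}\|\le C$ and $P\|\Delta_{j,b}\|^2\le Ch_j$. Each observation lies in exactly one cell of level $j$. Thus $T_j(b)$ is a sum of independent terms, each bounded by $C/(nS_j)$. Its mean is $P\Delta_{j,b}$, and the sum of the second moments of its terms is
$$\frac1{nS_j}\sum_AP\big[\|\Delta_{j,b}\|^2\mathbf 1\{U\in A\}\big]\le\frac{Ch_j}{nS_j}.$$
We have $nS_jh_j\ge nh_*/2\ge1/2$. Bernstein's inequality and a union bound show that, with probability at least $1-1/N$, for all $j\le J$ and $b\in\Gamma$,
$$\|T_j(b)-P\Delta_{j,b}\|+\|(\mathbb P_N-P)\Delta_{j,b}\|\le CL\Big(\frac{h_j}{nS_j}\Big)^{1/2}.$$
If $S_j=S$, then $T_j(b)=\mathbb P_N\Delta_{j,b}$ exactly. Otherwise $h_j/(nS_j)\le V_j/(NBL^4)$. In both cases, by (2.1),
$$\|T_j(b)-\mathbb P_N\Delta_{j,b}\|\le\frac CL\Big(\frac{V_J}{NB}\Big)^{1/2}\le\frac{CR_N}{L}.\tag{A.3}$$

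The function $\Delta_{J+1,b}$ is bounded and vanishes unless $|Y^\circ-U^\top b|\le Ch$. In the smooth case, the argument for $j=J$ therefore also proves (A.3) for $j=J+1$. In the sparse case, $Sn_0h\ge1/2$ and $\varepsilon(B)^2=h_*/(SB)$. Bernstein's inequality then gives
$$\|T_{J+1}(b)-\mathbb P_N\Delta_{J+1,b}\|\le CL\{h/(Sn_0)\}^{1/2}\le C\varepsilon(B)/L .$$
Set $\tilde g_b=\sum_{j=0}^{J+1}\Delta_{j,b}$. Summing over the levels gives $\|\hat G(b)-\mathbb P_N\tilde g_b\|\le CR_N$.

In the sparse case, $\tilde g_b=g_b$. In the smooth case, $\sum_k\ell_k=1$ gives
$$\tilde g_b=Z\sum_{k=0}^p\ell_k\Big(\frac{U^\top b-q_J}{h}\Big)\mathbf 1\{Y^\circ\le q_J+kh\}.$$
Here $h\le L^{-2}$ and $h^\eta\le\varepsilon(B)+(SB)^{-\eta}$. The difference $\tilde g_b-g_b$ is bounded and vanishes unless $|Y^\circ-U^\top b|\le Ch$. Hence, with probability at least $1-1/N$, for all $b\in\Gamma$,
$$\|(\mathbb P_N-P)(\tilde g_b-g_b)\|\le C\{(Lh/N)^{1/2}+L/N\}\le CR_N .$$
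We also have $\|P(\tilde g_b-g_b)\|\le Ch$ for all $b$. Conditionally on $X$, the mean of $\tilde g_b$ is $Z$ times a degree $p$ Lagrange interpolant of $t\mapsto F(\|Z\|t\,|X)$, evaluated at $U^\top b$. If $b$ is within $r_0$ of $\beta(\mathcal T)$, Lemma A.1(1) and Taylor's formula therefore improve the bound to $Ch^\eta$.

We conclude that, for $b\in\Gamma$,
$$\|\hat G(b)-G_N(b)\|\le\begin{cases}CR_N&\text{if }\operatorname{dist}(b,\beta(\mathcal T))\le r_0,\\ CL^{-2}&\text{always.}\end{cases}\tag{A.4}$$

**Step 3: rounding.** Each transmitted value of $Y^\circ$ is compared with at most $2|\Gamma|$ thresholds, which are functions of $X$. Rounding moves the value and the thresholds by $O(N^{-C_1})$. For large $C_1$, no comparison changes, with probability at least $1-1/N$. The remaining calculations are linear combinations of polynomially many transmitted numbers, with coefficients at most $CN^p$. So rounding changes $\hat G$ and $\mathbb P_NZ$ by at most $1/N$, which is absorbed in $R_N$.

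**Step 4: inversion.** The subgradient condition for the oracle and (A.2) give
$$\|G_N(\hat\beta_{or}(\tau))-\tau\mathbb P_NZ\|\le CL/N .$$
The grid point $[\hat\beta_{or}(\tau)]$ lies within $LN^{-1/2}$ of $\beta(\tau)$, so it is available. By (A.2) and (A.4), its criterion value in (2.3) is at most $CR_N$. The same bound therefore holds for $\tilde\beta(\tau)$.

Now let $b\in\Gamma$ satisfy $\|\hat G(b)-\tau\mathbb P_NZ\|\le t$, where $R_N\le t\le CL^{-2}$. The second bound in (A.4), together with (A.1) and Lemma A.1(3), places $b$ within $r_0$ of $\beta(\tau)$. The first bound in (A.4) then applies. Writing $s=\|b-\hat\beta_{or}(\tau)\|$, Lemma A.1(2) and (A.2) give
$$\lambda s\le Ct+C(Ls/N)^{1/2}.$$
Hence $s\le Ct$. Taking $t=CR_N$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

### B.1. A contraction inequality

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2) in the following form. Suppose that $X_i$ are symmetric $D\times D$ martingale differences, with $\lambda_{\max}(X_i)\le R$ and $\|\sum_iE_{i-1}X_i^2\|\le\sigma^2$ almost surely. Then
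$$P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le D\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).\tag{B.1}$$

**Lemma B.1.** *Let $P_0$ be a probability measure, let $0<\mu\le1$ and $\omega>0$, and suppose that $\phi=(\phi_1,\dots,\phi_D)^\top$ satisfies*
$$P_0\phi=0,\qquad nP_0\phi\phi^\top\preceq\mu I,\qquad \max_j|\phi_j|\le\mu^{1/2},\qquad\|\phi\|^2\le\omega .$$
*Put $dP_j=(1+\phi_j)\,dP_0$. Let $\mathsf M$ be a function of $n$ observations with at most $2^B$ values, where $B\ge1$. Write $P_j^{\mathsf M}$ for its law when the observations are i.i.d. with law $P_j$. Then, for a universal constant $C$,*
$$\sum_{j=1}^D\chi^2(P_j^{\mathsf M}\|P_0^{\mathsf M})\le CB(\mu+\omega\log2D)+CD\mu^3 .$$

*Proof.* Let $W_1,\dots,W_n$ be i.i.d. with law $P_0$, and put $\Lambda_{j,i}=\prod_{k\le i}(1+\phi_j(W_k))$. Then
$$\chi^2(P_j^{\mathsf M}\|P_0^{\mathsf M})=E\big(E[\Lambda_{j,n}-1\mid\mathsf M]\big)^2.$$

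*Stopping the likelihood ratios.* Let $\sigma_j$ be the first $i$ with $\Lambda_{j,i}>2$, with $\sigma_j=\infty$ if there is none. For $t=\mu^{-1/2}$, we have $(1+\phi_j)^t\le1+t\phi_j+t^2\phi_j^2$. Hence $E\Lambda_{j,n}^t\le e$, and Doob's inequality gives
$$P(\sigma_j\le n)\le e2^{-t}\le C\mu^2 .$$
At time $\sigma_j$ the product is at most $4$. The product of the remaining factors has conditional mean $1$ and conditional variance at most $e^\mu-1\le2\mu$. Therefore
$$E(\Lambda_{j,n}-\Lambda_{j,n\wedge\sigma_j})^2\le C\mu^3.$$
It remains to bound $E\|E[\Xi\mid\mathsf M]\|^2$, where $\Xi=(\Lambda_{j,n\wedge\sigma_j}-1)_{j\le D}$.

*Quadratic variation.* We can write $\Xi=\sum_i\zeta_i$ with $\zeta_i=H_i\phi(W_i)$. Here $H_i$ is the predictable diagonal matrix with entries $\Lambda_{j,i-1}\mathbf 1\{\sigma_j\ge i\}\in[0,2]$. Thus
$$E_{i-1}\zeta_i=0,\qquad E_{i-1}\zeta_i\zeta_i^\top\preceq(4\mu/n)I,\qquad\|\zeta_i\|^2\le4\omega .$$
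Let $\mathsf Q=\sum_i\zeta_i\zeta_i^\top$. Apply (B.1) to $\zeta_i\zeta_i^\top-E_{i-1}\zeta_i\zeta_i^\top$, with $R=4\omega$ and $\sigma^2=16\omega\mu$. This gives $P(\|\mathsf Q\|\ge4\mu+t)\le De^{-t/(35\omega)}$ for $t\ge\mu$. Integrating,
$$(E\|\mathsf Q\|^2)^{1/2}\le C(\mu+\omega\log2D).\tag{B.2}$$

*Self-normalisation.* As in Bercu and Touati (2008), we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. Applying it to each $a^\top\zeta_i$ and conditioning successively gives
$$E\exp\big(a^\top\Xi-\tfrac12a^\top\mathsf Qa\big)\le\exp(2\mu\|a\|^2),\qquad a\in\mathbb R^D .$$
For an event $A$ of positive probability, put $w_A=4\mu+E[\|\mathsf Q\|\mid A]$. Jensen's inequality conditional on $A$ yields
$$a^\top E[\Xi\mid A]-\tfrac12w_A\|a\|^2\le\log\{1/P(A)\}.$$
Taking $a=E[\Xi\mid A]/w_A$, we obtain
$$\|E[\Xi\mid A]\|^2\le2w_A\log\{1/P(A)\}.$$

Apply this to the level sets of $\mathsf M$. Let $\iota$ be minus the logarithm of the probability of the observed level set. Then
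$$E\|E[\Xi\mid\mathsf M]\|^2\le2E[\iota\,(4\mu+\|\mathsf Q\|)].$$
Since $P(\iota>B\log2+t)\le e^{-t}$, we have $E\iota^2\le CB^2$. The Cauchy–Schwarz inequality and (B.2) finish the proof. ∎

### B.2. A family of regression models

Let $\Psi$ be the $(d-1)$th derivative of a nonzero $C^\infty$ function with compact support in $(0,1)$. Scale it so that $\psi=\Psi'$ satisfies $|\psi|\le1$. The next bound expresses the near orthogonality of tilted slabs. It is of the type used in the theory of ridgelet frames (Candès, 1999).

**Lemma B.2.** *For every finitely supported real array $(c_{\nu,k})$ indexed by $\mathbb Z^d\times\mathbb Z$,*
$$\int_{[0,1]^d}\int_{\mathbb R}\Big(\sum_{\nu,k}c_{\nu,k}\psi(y-\nu^\top x-k)\Big)^2dy\,dx\le C\sum_{\nu,k}c_{\nu,k}^2 .$$

*Proof.* Put $C_\nu(t)=\sum_kc_{\nu,k}e^{-2\pi itk}$. By Plancherel's theorem in $y$, the left side equals
$$\int_{\mathbb R}|\hat\psi(t)|^2\int_{[0,1]^d}\Big|\sum_\nu C_\nu(t)e^{-2\pi it\nu^\top x}\Big|^2dx\,dt .$$
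Substitute $x'=tx$ and cover the new domain by $\lceil|t|\rceil^d$ unit cubes. Parseval's identity bounds the inner integral by $(1+1/|t|)^d\sum_\nu|C_\nu(t)|^2$. The integral of $|C_\nu|^2$ over any unit interval is $\sum_kc_{\nu,k}^2$. We may therefore take
$$C=\sum_{l\in\mathbb Z}\ \sup_{l<t<l+1}|\hat\psi(t)|^2(1+1/|t|)^d .$$
This is finite because $\hat\psi(t)$ is $t^d$ times a Schwartz function. ∎

Write $\mathcal T^+=[t_-,t_+]$. Choose a density $f_0=e^{-\Upsilon}$ such that $\Upsilon$ is smooth and convex, vanishes on $\mathcal T^+$, and has bounded derivative. Rescaling the two tails separately, we can give them masses $t_-$ and $1-t_+$. The distribution function of $f_0$ is then the identity on $\mathcal T^+$.

In the rest of this appendix, $h$ denotes a bandwidth in $(0,|\mathcal T|]$. Put $H=\lfloor|\mathcal T|/h\rfloor$ and
$$\psi_k(t)=\psi\big((t-\tau_L)/h-k\big),\qquad 0\le k<H .$$
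For $w\in\{0,1\}^H$ and $0<a\le h^{\eta-1}/2$, define the density $f_w=f_0+a\sum_kw_k\psi_k$. For $\theta\in[0,1]^d$, let $P_{\theta,w}$ be the law under which $X$ is uniform and $Y-\theta^\top X$ is independent of $X$ with density $f_w$.

On $\mathcal T^+$, the distribution function of $f_w$ is
$$F_w(t)=t+ah\sum_kw_k\Psi\big((t-\tau_L)/h-k\big).$$
Its derivative lies in $[1/2,3/2]$. The summands have disjoint supports, so the $j$th derivative of $F_w(t)-t$ is $O(h^{\eta-j})$ for $j\le p+1$. It follows that $F_w$ and $F_w^{-1}$ belong to $\Lambda_C^\eta(\mathcal T^+)$, and that $f_w'$ is uniformly bounded. Thus $P_{\theta,w}\in\mathcal P$ when the constants are as in Theorem 3.2, and
$$\beta(\tau)=(F_w^{-1}(\tau),\theta^\top,0,\dots,0)^\top .$$

The map $F_w$ sends each interval $[\tau_L+kh,\tau_L+(k+1)h]$ onto itself and is $3/2$-Lipschitz. Consequently, with $c_2=\frac23\sup|\Psi|$,
$$\sup_{\tau\in\mathcal T}|F_w^{-1}(\tau)-F_{w'}^{-1}(\tau)|\ge c_2ah\qquad\text{whenever }w\ne w'.\tag{B.3}$$

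### B.3. The three terms of the lower bound

It suffices to prove the bound for each term separately. We use Le Cam's two-point argument. If the Kullback–Leibler divergence between two laws of the seed and messages is at most $1/8$, their total variation distance is at most $1/4$. Under one of the two laws, the estimator then errs by at least half the separation with probability at least $3/8$.

**The term $N^{-1/2}$.** Take $\theta=0$, $h=|\mathcal T|$ and $a=\kappa N^{-1/2}$, with $\kappa$ a small constant. The divergence between the two laws of the full sample is at most $Na^2=\kappa^2$. Now apply (B.3).

**The term $(SB)^{-\eta}$.** Take $\theta=0$, $H=\lceil SB\rceil+2$, $h=|\mathcal T|/H$ and $a=h^{\eta-1}/2$. Given the seed, the estimator has at most $2^{SB}$ values. By (B.3), each value is at distance less than $c_2ah/2$ from at most one of the $2^H$ coefficient curves. The probability of such accuracy, averaged over $w$, is therefore at most $1/4$.

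**The term $\varepsilon(B)$.** If $h_B>n^{-1/2}$, then $\varepsilon(B)\le N^{-1/2}$ by (2.1), and there is nothing to prove. Otherwise take
$$h=|\mathcal T|(h_B\vee h_*)\le n^{-1/2},\qquad a=\frac{\kappa\,\varepsilon(B)}{h\sqrt{\log2n}}.$$
By (2.1),
$$\varepsilon(B)^2\le\frac{V(h)}{NB}\le Ch^{2\eta},\qquad V(h)\le Cnh,\qquad nh\ge|\mathcal T|.\tag{B.4}$$
In particular, $a\le C\kappa h^{\eta-1}$, which is admissible for small $\kappa$.

*Step 1: the alternatives.* Choose $\gamma>0$ with $[\tau_L-\gamma,\tau_U+\gamma]\subset\mathcal T^+$. Let
$$q=\lceil\gamma/(dn^{1/2}h)\rceil,\qquad\Theta=h\{0,\dots,q-1\}^d\subset[0,\gamma/(dn^{1/2})]^d .$$
Then $|\Theta|\asymp V(h)$, and $D:=|\Theta|H\asymp V(h)/h\le Cn$. Write $P_\theta$ for the law with slope $\theta$ and no bump, and $P_\theta^k$ for the law with slope $\theta$ and only the $k$th bump. We show that the messages cannot distinguish some pair $P_\theta,P_\theta^k$.

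*Step 2: separating the slope from the bump.* Let $I=[\tau_L,\tau_U+\gamma]$ and $\Omega=[0,1]^d\times I$. For every $\theta\in\Theta$, the density of $P_\theta$ equals $1$ on $\Omega$. The density of $P_\theta^k$ on $\Omega$ is $1+\phi_{\theta,k}$, where
$$\phi_{\theta,k}(x,y)=a\psi_k(y-\theta^\top x).$$
The two densities agree outside $\Omega$. All these laws give $\Omega$ probability $|I|$.

Let $O_s$ record which observations of machine $s$ fall in $\Omega$, together with the values of those that do not. Then $O_s$ has the same law $\Pi_\theta$ under $P_\theta$ and $P_\theta^k$. Given $O_s$, the observations in $\Omega$ are i.i.d. Under $P_\theta$ their law is the uniform law $P_0^\Omega$, whatever the value of $\theta$. Under $P_\theta^k$ it is $(1+\phi_{\theta,k})P_0^\Omega$.

*Step 3: the information in one message.* Fix the seed and a value $o$ of $O_s$. The message is now a function of at most $n$ observations in $\Omega$, and this function does not depend on $(\theta,k)$. Let $\chi^2_{\theta,k}(o)$ be the $\chi^2$ divergence between its conditional laws under $P_\theta^k$ and $P_\theta$.

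We apply Lemma B.1 to the vector $\phi=(\phi_{\theta,k})$. Rescaling $y$ by $h$ in Lemma B.2 gives $P_0^\Omega\phi\phi^\top\preceq Cha^2I_D$. Since $|\phi_{\theta,k}|\le a$ and $nh\ge|\mathcal T|$, we may take $\mu=C_2nha^2$ for a large constant $C_2$. For small $\kappa$,
$$\mu\le C\kappa^2nh^{2\eta-1}\le n^{-1/2},$$
where we used $\eta\ge2$. Hence $D\mu^3\le C\mu$. At any point and for each $\theta$, at most one $\phi_{\theta,k}$ is nonzero. We may thus take $\omega=a^2|\Theta|$, which is at most $C\mu$ by (B.4). Lemma B.1 gives
$$\sum_{\theta,k}\chi^2_{\theta,k}(o)\le CB\mu\log2n\qquad\text{for every }o.\tag{B.5}$$

*Step 4: one machine cannot identify the slope.* Since $\Upsilon$ is convex and $\Upsilon'=0$ on $I$,
$$\frac{d\Pi_\theta}{d\Pi_0}=\prod_{i:Y_i\notin I}\frac{f_0(Y_i-\theta^\top X_i)}{f_0(Y_i)}\le\exp\Big(\sum_{i=1}^n\theta^\top X_i\,\Upsilon'(Y_i)\Big).$$
The exponent is linear in $\theta$. Its maximum over $[0,\gamma/(dn^{1/2})]^d$ is attained at one of the $2^d$ vertices. At a vertex, and under the law with zero slope and no bump, the summands are independent, centred and bounded by $Cn^{-1/2}$. Hoeffding's lemma therefore gives
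$$\int\max_{\theta\in\Theta}\frac{d\Pi_\theta}{d\Pi_0}\,d\Pi_0\le C.\tag{B.6}$$

*Step 5: conclusion.* Given the seed, let $\mathrm{KL}_s(\theta,k)$ be the Kullback–Leibler divergence between the laws of the $s$th message under $P_\theta^k$ and $P_\theta$. Revealing $O_s$ can only increase this divergence, and $\mathrm{KL}\le\chi^2$. By (B.5) and (B.6),
$$\sum_{\theta,k}\mathrm{KL}_s(\theta,k)\le\sum_{\theta,k}\int\chi^2_{\theta,k}\,d\Pi_\theta\le CB\mu\log2n .$$
In a one-round protocol, the messages are independent given the seed. Sum over the machines, and average over the seed and the $D$ pairs $(\theta,k)$. For some pair, the divergence between the two laws of the seed and all messages is at most
$$\frac{CSB\mu\log2n}{D}\le\frac{CNB\,a^2h^2\log2n}{V(h)}\le C\kappa^2,$$
by (B.4). This is at most $1/8$ for small $\kappa$. By (B.3), the two coefficient curves are separated by at least $c_2\kappa\,\varepsilon(B)/\sqrt{\log2n}$. The two-point argument completes the proof. ∎

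## Appendix C. Remaining proofs

**Proof of Corollary 3.3.** Let $B_1$ be the inner minimum in (1.2). Substitution shows that $\varepsilon(B_1)=N^{-1/2}$. Moreover,
$$\varepsilon(tB)\le t^{-\eta/(2\eta+d)}\varepsilon(B)\qquad\text{for }t\ge1 .$$
For $B=B^*L^2$, all three terms in Theorem 3.1 are therefore $o(N^{-1/2})$. This proves part 1.

In part 2, put $t=B^*/B$, so that $t\gg L^{1+d/(2\eta)}$ and $B^*>1$ eventually. If $B^*=N^{1/(2\eta)}/S$, then $N^{1/2}(SB)^{-\eta}=t^\eta$. If $B^*=B_1$, then
$$N^{1/2}\varepsilon(B)/\sqrt{\log2n}\ge c\,t^{\eta/(2\eta+d)}L^{-1/2}.$$
Both bounds diverge, so Theorem 3.2 rules out uniform $N^{1/2}$-consistency. The oracle is uniformly $N^{1/2}$-consistent by Theorem 3.1, so the oracle rule fails. ∎

**Proof of Theorem 4.1.** If $S<N^{1-1/\eta}$, then $B_1\le1$, and Corollary 3.3 with $d=m-1$ gives the result. Suppose that $S\ge N^{1-1/\eta}$, so that also $S\ge N^{1/\eta}$.

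In the first round, each machine sends one rounded observation. Let $\mathbb P'$ be the empirical measure of these $S$ observations. The master computes a minimiser $\beta^0(\tau)$ of $\|\mathbb P'(g_b-\tau Z)\|$ over $b\in\Gamma$. By (A.1), Lemma A.1(3) and Step 3 of Section A.2, with probability at least $1-C/N$,
$$\|\beta^0-\beta\|_{\mathcal T}\le C(L/S)^{1/2}\le r':=LN^{-1/(2\eta)}.$$

In the second round, use the smooth case of Section 2, regardless of the size of $n$, with
$$B=L^2,\qquad h_J\asymp N^{-1/(2\eta)}/L,\qquad j_0=J,\qquad V_j=1 .$$
Replace $\hat\beta^s$ and $r$ by $\beta^0$ and $r'$. The master sends each machine the labels that it should report.

The list in Step 1 of Section A.2 now has at most $CL^{2m-2}/h_j$ labels at level $j$. Since $1/(Sh_J)\le CL$, each machine receives at most $CL^{2m+4}$ labels per level, with probability at least $1-C/N$. It therefore exchanges at most $CL^{2m+6}$ bits; the protocol stops if this bound would be exceeded.

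We have $nS_jh_j\ge Nh_J^2\ge1$, $h_J\le L^{-2}$ and $h_J^\eta\le CN^{-1/2}/L$. Steps 2–4 of Section A.2 thus apply with $R_N=(NL)^{-1/2}$ and give the oracle rule.

For the converse, the counting argument in Section B.3 uses only that the output is determined by the seed and the bits received by the master. It therefore applies to any number of rounds. ∎

**Proof of Corollary 4.2.** Consider any sequence of laws in $\mathcal P$. With probability tending to one, every point $[\beta(\tau)]$ is available. By (A.2) and (A.4),
$$\sup_{\tau\in\mathcal T}\|\hat G([\beta(\tau)])-G_N(\beta(\tau))\|=o_P(N^{-1/2}).$$
Put $\Sigma=E[ZZ^\top]$. The variables $F(Y_i|X_i)$ are uniform and independent of the covariates, and
$$N^{1/2}\Sigma^{-1/2}\{G_N(\beta(\tau))-\tau\mathbb P_NZ\}=N^{-1/2}\sum_{i=1}^N\Sigma^{-1/2}Z(X_i)\big(\mathbf 1\{F(Y_i|X_i)\le\tau\}-\tau\big).$$
This process has exactly the covariance of $\mathbb B$. Its summands are uniformly bounded and indexed by VC classes of bounded index, and their increments have variance at most $C|\tau-\tau'|$. It therefore converges weakly to $\mathbb B$ (van der Vaart and Wellner, 1996, Theorem 2.11.1). The coverage statement follows because $\hat\Sigma-\Sigma=o_P(1)$ and $\|\mathbb B\|_{\mathcal T}$ has a continuous distribution.

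Finally, apply Step 4 of Section A.2 with $t=CN^{-1/2}$. It places every $b\in\mathcal C(\tau)$ within $CN^{-1/2}$ of $\hat\beta_{or}(\tau)$, which bounds the diameter. ∎
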